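# POLYNOMIAL-TIME RECOVERY OF SEPARATED DIRICHLET NETWORK SURFACES IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandlimited surface in $n$ dimensions can be recovered from its samples by a null-space computation, but this takes exponentially many samples. We show that polynomially many samples and polynomial time suffice for the zero set of a sum of $r$ separated product terms with polynomially comparable weights. The factors must have a fixed bandwidth and only real, well-spaced zeros. The main example is a one-layer Dirichlet kernel network with unknown, separated anchors, whose width may be as large as $e^{cn}$. The algorithm sees only unlabeled points. Their density may be unknown, provided it is within a polynomial factor of uniform on the surface, and most of them may be diffuse outliers. The estimates converge geometrically to the exact surface and are stable under inverse-polynomial noise. We also show that the noisy problem is as hard as a form of learning with errors when the separation is only inverse-polynomial.

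**Index Terms:** bandlimited surface; kernel network; sampling; curse of dimensionality

## 1. INTRODUCTION

Surface models are attractive because they describe non-linear data with few parameters. Zou and Jacob [1, 2] modeled a surface as the zero set of a function with Fourier support $\Lambda$, and showed that $|\Lambda|-1$ random samples determine an irreducible surface. They also represented functions by one-layer networks of Dirichlet kernels. Their aim was a tractable theory of learning in high dimensions. However, even the smallest cubic support has $|\Lambda|=3^n$, which exceeds $10^{30}$ for $8\times8$ image patches.

This paper asks whether the network structure can remove that cost. A Dirichlet network with $r$ anchors has only $r(n+1)$ parameters, although it typically has full Fourier support. Recovering these parameters from its zero set is a non-convex problem in which no function values are observed. For a fixed bandwidth per coordinate, we prove two results:

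**(a)** If the zeros of the factors are well spaced, the terms are separated by a fixed margin, and the weights are comparable, then the surface can be recovered in polynomial time. The dimension must be at least a constant times the logarithm of the problem size.

**(b)** If the margin is only inverse-polynomial, the same guarantee would solve a standard lattice problem.

The algorithm exploits a high-dimensional effect. Products of many factors differ greatly in size, so each term dominates all the others on a set of inverse-polynomial volume. There the surface lies very close to the coordinate hyperplanes on which that term vanishes. Independent samples therefore nearly agree in single coordinates, and these collisions reveal the zeros of the factors. We must then exclude false collisions, decide which zeros belong to the same term, and determine the weights.

The closest earlier results are [1, 2] and the moment-matrix methods for algebraic sets [3, 4]. All of them work in the full feature space. Identifiability from few generic measurements is known in great generality [5], but it does not give an efficient algorithm. Tensor completion uses function values: spectral methods need about the square root of the number of entries [6], and smaller budgets are possible with designed samples [7]. Positive ReLU networks can be learned in polynomial time from labeled Gaussian inputs [8]. Parameters have also been read from the flat pieces of a ReLU decision boundary, using adaptive queries [9]. Locating a zero set through a dominant term is a standard idea in the theory of amoebas [10].

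For the class considered here, we go beyond [1, 2] in three ways. **(i)** The sample size and running time are polynomial in $n$ and $r$. **(ii)** The anchors are learned, without an initial guess. **(iii)** The guarantee covers noise and outliers.

## 2. BACKGROUND

Let $\mathbb T=\mathbb R/\mathbb Z$. We write $|s-t|$ for distance in $\mathbb T$ and $|E|$ for Lebesgue measure. Fix $K\ge1$, and put $L=2K+1$ and $\Lambda=\{-K,\dots,K\}^n$. A bandlimited surface is

$$\mathcal X=\{x\in\mathbb T^n:\psi(x)=0\},\qquad \psi(x)=\sum_{k\in\Lambda}c_ke^{2\pi i k\cdot x}.\tag{1}$$

Each sample gives one linear equation for $\mathbf c$, so the null-space method needs at least $L^n-1$ samples. We consider functions with $r\ge2$ product terms:

$$\psi=\sum_{a=1}^r p_aF_a,\qquad F_a(x)=\prod_{j=1}^n f_{aj}(x_j),\qquad f_{aj}(t)=\prod_{l=1}^{2K}2\sin\pi(t-t_{ajl}).\tag{2}$$

All parameters are real. We call $t_{ajl}$ a *zero in coordinate $j$*, with *owner* $a$. Shifting a zero by an integer changes at most a sign, which is absorbed in $p_a$.

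Up to scaling, the factors include all real trigonometric polynomials of degree $K$ with $2K$ simple real zeros. This is an open set, and for $K=1$ it consists of all factors that change sign. The Dirichlet kernel $D(t)=\sin(\pi Lt)/\sin(\pi t)$ is such a factor. Hence (2) contains the networks

$$\psi(x)=\sum_{a=1}^r p_a\prod_{j=1}^nD(x_j-y_{aj}),\tag{3}$$

whose zeros are $y_{aj}+l/L$ for $1\le l\le 2K$.

Put $h_{aj}=\log|f_{aj}|$ and $S_a=\log|F_a|$. The series $\log|2\sin\pi t|=-\sum_{m\ge1}\cos(2\pi mt)/m$ shows that $h_{aj}$ has mean zero and $\|h_{aj}\|_2\le2K$. Our assumptions involve a size parameter $Q\ge n$ and a margin $\gamma>0$.

**(A1)** The weights satisfy $1/Q\le|p_a|\le1$. In each coordinate, the $2Kr$ zeros are at least $1/Q$ apart. In particular, $2Kr\le Q$.

**(A2)** Each $S_a$ is at distance at least $\sqrt{\gamma n}$, in $L^2(\mathbb T^n)$, from the convex hull of the other $S_b$.

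**(A3)** The samples are independent, with an unknown law $\mu$ such that
$$Q^{-1}\nu\le\mu\le Q(\nu+dx),$$
where $\nu$ is normalized area on $\mathcal X$. Each sample $x$ is observed as a point $\tilde x$ with $\|\tilde x-x\|_\infty\le\sigma$. The errors may be adversarial.

Assumption (A2) keeps every term visible: if $S_a$ were in the convex hull, then $|F_a|\le\max_{b\ne a}|F_b|$ everywhere. Section 5 shows that it holds for separated anchors. Assumption (A3) allows a fraction $1-1/Q$ of the samples to lie off the surface.

## 3. SURFACE RECOVERY FROM SAMPLES

**Theorem 1:** *Fix $K$ and $\gamma$. There are constants $C_0,C_*$ and an algorithm, which is given $Q$, with the following property. Assume (A1)–(A3), $n\ge C_0\log Q$ and $\sigma\le Q^{-C_*}$. The algorithm draws at most $Q^{C_*}$ samples. With probability at least $1-1/Q$, for every $k\ge0$ it produces in $(k+1)Q^{C_*}$ operations a function $\hat\psi$ of the form (2), with $r$ terms, such that*

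$$\|\hat\psi-\psi\|_2\le(2^{-k}+Q^{C_*}\sigma)\,\|\psi\|_2 .$$

*Here $\psi$ is rescaled by a real constant for which $1\le\|p\|_2\le2$. After relabeling, every zero and every weight is also recovered to within $2^{-k}+Q^{C_*}\sigma$.*

We count arithmetic operations and evaluations of elementary functions. When $\sigma=0$, one set of samples gives the surface to any precision. The condition on $n$ excludes only the range in which $|\Lambda|$ is itself polynomial in $Q$.

In the proof, $C$ and $c$ denote positive constants depending only on $K$ and $\gamma$. **We write $X\lesssim Y$ for $X\le Q^CY$.** The sample size and two small scales are

$$N=\lceil Q^{C_2}\rceil,\qquad \rho=Q^{-A},\qquad \varepsilon=\rho^{2B+8},$$

and we assume $\sigma\le\varepsilon$. The constants $B$ and $C_2$ are fixed first, then $A$ is taken large, and $C_0$ is chosen last. No constant hidden in $\lesssim$ depends on $A$ or $C_0$. Thus a quantity that is $\lesssim\rho^c$ can be made smaller than any prescribed power of $1/Q$.

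For $I\subset[n]$, put $F_a^I=\prod_{j\in I}f_{aj}$ and $S_a^I=\log|F_a^I|$. We abbreviate $[n]\setminus\{j\}$ to $-j$, and put $M_j=\max_b|F_b^{-j}|$. The term $a$ *leads by $R$ on $I$* at a point if $F_a^I\neq0$ and $|F_a^I|\ge R|F_b^I|$ there, for all $b\ne a$. By (A1),

$$|f_{aj}|\le4^K,\qquad|f_{aj}'|\le C,\qquad |f_{aj}(t)|\gtrsim\min_l|t-t_{ajl}|.\tag{4}$$

### 3.1. Dominance and cancellation

Let $u_a=\sum_ju_{aj}(x_j)$ be $S_a$ minus its nearest point in the convex hull in (A2). Then $\langle u_a,S_a-S_b\rangle\ge\|u_a\|_2^2\ge\gamma n$ for $b\ne a$. Mean-zero functions of different coordinates are orthogonal, so the numbers $g_{ab}(j)=\langle u_{aj},h_{aj}-h_{bj}\rangle$ satisfy

$$\sum_jg_{ab}(j)\ge\gamma n,\qquad|g_{ab}(j)|\le16K^2.$$

Call $I$ *typical* if the average of $g_{ab}$ over $I$ is at least $\gamma/2$ for all $a\ne b$. If $I$ omits at most $\gamma n/(64K^2)$ coordinates, these averages are at least $3\gamma/4$, so $I$ is typical. Moreover, every set $-j$ contains a typical subset of each size $m$ with $C\log Q\le m<n$. Indeed, by Hoeffding's inequality for sampling without replacement [11], a random subset fails with probability at most $r^2e^{-cm}$.

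The first lemma gives a lead that grows with $|I|$, on a set whose volume bound does not deteriorate.

**Lemma 1:** *There is a constant $C_1$ with the following property. Let $I$ be typical, with $m=|I|\ge C_1\log Q$, and put $\ell=\sqrt{m\log Q}$. For each $a$, there is a subset of $\mathbb T^I$ of measure at least $Q^{-C_1}$ on which $a$ leads by $e^\ell$ and $\max_b|S_b^I|\le C_1\ell$.*

*Proof.* Hölder's inequality gives $\int e^{|h_{bj}|/(4K)}\le C$. By convexity, the same bound holds for convex combinations of the $|h_{bj}|$. Taylor expansion in each coordinate therefore gives, for $U=\sum_bw_bS_b^I$ with $\|w\|_1\le c$,

$$\log\int e^U=\tfrac12\|U\|_2^2+O(m\|w\|_1^3).\tag{5}$$

Let $u=\sum_{j\in I}u_{aj}$, $s=T\sqrt{(\log Q)/m}$ and $\beta=\gamma/(32K^2)$, where $T$ is a constant to be chosen. Let $P$ have density proportional to $e^{su}$. Markov's inequality and (5) give

$$\begin{aligned}\log P(S_a^I-S_b^I<\ell)&\le\beta s\ell+\log\int e^{su-\beta s(S_a^I-S_b^I)}-\log\int e^{su}\\&\le\beta s\ell-\tfrac12\beta\gamma s^2m+8K^2\beta^2s^2m+O(ms^3)\\&=\big(\beta T-\tfrac14\beta\gamma T^2+O(T^2s)\big)\log Q.\end{aligned}$$

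Choose $T$ large, and then require $m/\log Q$ to be large. The last expression is then at most $-2\log Q$. Hence the set $E$ where $a$ leads by $e^\ell$ has $P(E)\ge1/2$. Since $\int e^{su}\ge1$, Cauchy–Schwarz gives
$$\tfrac14\le|E|\int e^{2su}\le|E|\,Q^C.$$

Finally, apply (5) to $\pm\sqrt{(\log Q)/m}\,S_b^I$. The set where $|S_b^I|>C_1\ell$ has measure at most $2Q^{C-C_1}$. For large $C_1$, these $r$ sets cover at most half of $E$. ∎

The next lemma shows that the terms rarely cancel, whatever their coefficients. Put $\tau=1/(4K)$.

**Lemma 2:** *For every $j$ and every nonzero $\lambda\in\mathbb R^r$,*
$$\Big|\sum_b\lambda_bF_b^{-j}\Big|>\rho\max_b|\lambda_bF_b^{-j}|$$
*outside a subset of $\mathbb T^{n-1}$ of measure $\lesssim\rho^\tau$.*

*Proof.* Choose a typical $J\subset -j$ of size $m=\lceil C\log Q\rceil$, large enough that Lemma 1 applies with $e^\ell\ge2r$. Let $G=\sum_b\lambda'_bF_b^J$, with arbitrary real coefficients. Apply Lemma 1 to the index with the largest $|\lambda'_a|$. This gives a point $x^*$ with

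$$|G(x^*)|\gtrsim\max_b|\lambda'_b|.\tag{6}$$

A nonzero trigonometric polynomial $g$ of degree at most $K$ satisfies $|g(t)|=\alpha\prod_l|e^{2\pi it}-\zeta_l|$, with at most $2K$ factors. By reflecting roots, we may assume $|\zeta_l|\le1$. Then $\|g\|_\infty\le4^K\alpha$, and Hölder's inequality gives $\int|g|^{-\tau}\le C\alpha^{-\tau}$. Thus $\int|g|^{-\tau}\le C|g(t^*)|^{-\tau}$ for every $t^*$. Applying this in one coordinate after another, we obtain

$$\int_{\mathbb T^J}|G|^{-\tau}\le C^m|G(x^*)|^{-\tau}\lesssim\big(\max_b|\lambda'_b|\big)^{-\tau}.$$

Also $|F_b^J|\le4^{Km}\lesssim1$. By Markov's inequality, the set where $|G|\le\rho\max_b|\lambda_b'F_b^J|$ has measure $\lesssim\rho^\tau$ whenever $\lambda'\neq0$. Now fix the coordinates outside $J$, absorb their factors into $\lambda'$, and integrate. ∎

We now transfer these facts to the surface. Let $\pi_j$ be the projection that deletes coordinate $j$.

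**Lemma 3:** *(a) Suppose that $a$ leads by $R\ge Q^C$ on $-j$ at $x$, and let $t$ be a zero of $f_{aj}$. Then $x_j$ can be chosen so that $x\in\mathcal X$ and $|x_j-t|\lesssim1/R$.*

*(b) For every Borel set $E\subset\mathcal X$,*
$$\max_j|\pi_jE|\lesssim\mu(E)\lesssim\sum_j|\pi_jE|.$$

*Proof.* (a) By (4), there is a constant $C'$ such that $|p_aF_a|$ exceeds the sum of the moduli of the other terms at $x_j=t\pm Q^{C'}/R$. The signs of $F_a$ at these two points are opposite, so $\psi$ vanishes between them.

(b) By Lemma 1, $\psi\not\equiv0$. Hence $\mathcal X$ is a smooth hypersurface up to a set of zero area, and almost every coordinate line meets it in at most $2K$ points. A unit normal has $\ell^1$ norm at least one, so the area formula gives
$$\max_j|\pi_jE|\le\operatorname{area}(E)\le2K\sum_j|\pi_jE|.$$
In particular, $\operatorname{area}(\mathcal X)\le2Kn$. Lemma 1 and part (a) give $\operatorname{area}(\mathcal X)\gtrsim1$. The claim follows from (A3). ∎

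### 3.2. Recovery of the zeros

**Step 1.** For each $j$, mark the observed samples whose $j$th coordinate is within $3\varepsilon$ of that of another observed sample. Form *groups* by joining marked samples whose $j$th coordinates are within $1/(2Q)$. The $j$th coordinate of any member of a group is taken as an estimated zero $\hat t$.

The following result excludes false collisions. It concerns the unperturbed samples, as do all our probabilistic events.

**Proposition 1:** *With probability at least $1-1/(2Q)$, the following hold.*

*(i) No sample has two coordinates within $\rho$ of zeros. A sample with one such coordinate lies on $\mathcal X$.*

*(ii) If two of the samples $x,x'$ satisfy $|x_j-x'_j|\le5\varepsilon$, then $|x_j-t|\lesssim\varepsilon/\rho$ for a zero $t$ in coordinate $j$. Its owner leads on $-j$ at $x$ by a factor $\gtrsim\rho/\varepsilon$.*

*Proof.* (i) The set where some coordinate is within $\rho$ of a zero has volume $\lesssim\rho$. By (A3), its part off $\mathcal X$ has $\mu$-measure $\lesssim\rho$. If two coordinates are so restricted, every projection $\pi_k$ retains one restriction. Lemma 3(b) then bounds the part on $\mathcal X$ by $\lesssim\rho$. Sum over the $N$ samples.

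(ii) Condition on $s=x'_j$. Apply Lemma 2 with $\lambda_b=p_bf_{bj}(s)$, which is a nonzero vector by (A1). Consider the slab $|x_j-s|\le5\varepsilon$. The slab and its projections $\pi_k$, $k\ne j$, have measure $10\varepsilon$. Therefore, except with probability $\lesssim\rho^\tau$, a sample $x$ in the slab lies on $\mathcal X$ and satisfies the inequality of Lemma 2. In that case,

$$\rho\max_b|p_bf_{bj}(s)F_b^{-j}(x)|<|\psi(s,x_{-j})|=|\psi(s,x_{-j})-\psi(x)|\lesssim\varepsilon M_j(x).\tag{7}$$

In particular, $M_j(x)>0$. Let $a$ attain this maximum. Then (7) gives $|f_{aj}(s)|\lesssim\varepsilon/\rho$. By (4), the distance from $s$ to a zero owned by $a$ is $\lesssim\varepsilon/\rho$. Consequently $|f_{bj}(s)|\gtrsim1$ for $b\ne a$, and (7) gives the stated lead. Sum the failure probabilities over the at most $nN^2$ choices of $j,x,x'$. ∎

Thus each group corresponds to one zero $t$, distinct groups correspond to distinct zeros, and

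$$|\hat t-t|\lesssim\varepsilon/\rho.\tag{8}$$

### 3.3. Assignment of the zeros to terms

Take two groups, in coordinates $j$ and $j'$, where $j=j'$ is allowed. Put $I=[n]\setminus\{j,j'\}$ and define the lifting

$$\phi(x)=\big(\log|2\sin\pi(x_k-t)|\big)_{k\in I,\ t\text{ a zero in coordinate }k}\in\mathbb R^d,\qquad d\le Q^2.$$

Every $S_a^I$ is linear in $\phi$. Moreover, $\phi$ can be evaluated without knowing the owners. Let $\hat\phi$ be its value at the observed sample, computed with the estimated zeros and rounded to multiples of $\rho$.

**Step 2.** By linear programming, test whether some $w\in[-1,1]^d$ satisfies $\langle w,\hat\phi\rangle\ge1$ on the first group and $\langle w,\hat\phi\rangle\le-1$ on the second. Assign the two zeros to the same term exactly when no such $w$ exists.

**Proposition 2:** *Outside an additional event of probability at most $1/(4Q)$, every zero has a group and all the tests are correct.*

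*Proof.* First consider distinct zeros $t,t'$, in coordinates $j,j'$, with the same owner $a$. Let $\Omega\subset\mathbb T^I$ be the set given by Lemma 1. For large $C_0$, the lead on $\Omega$ is at least $\varepsilon^{-2}$. Put
$$E=\{x\in\mathcal X:\ x_I\in\Omega,\ |x_j-t|\le\varepsilon/2,\ |f_{aj'}(x_{j'})|\ge1/2\},$$
omitting the last condition if $j=j'$. Define $E'$ by exchanging the roles of the two zeros. The sets $E$ and $E'$ are disjoint.

The set $\{|f_{aj'}|\ge1/2\}$ has measure at least $c$, because $\|f_{aj'}\|_\infty\ge1$ and its derivative is bounded. By Lemma 3, the $x_I$-marginal of $\mu|_E$ therefore dominates $Q^{-C}$ times the uniform distribution on $\Omega$. The same holds for $E'$.

For the analysis, thin the samples in $E$ and $E'$ so that the retained $x_I$ are exactly uniform on $\Omega$. For large $C_2$, each set retains at least $m=\lceil Q^4\rceil$ samples, except with probability $e^{-Q}$. These samples are all marked in Step 1. Hence both zeros have groups.

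Take $m$ retained samples from each set. Their $2m$ vectors $\phi$ are independent and identically distributed. Hyperplanes through the origin strictly realize at most $2(2m)^d$ sign patterns on $2m$ points of $\mathbb R^d$ [12]. By exchangeability, the probability that such a hyperplane separates the two sets is at most
$$2(2m)^d\Big/\binom{2m}{m}\le e^{-Q}.$$
A union bound over at most $Q^4$ pairs of zeros gives the stated probability.

The rest is deterministic. By Proposition 1(i), every coordinate in $I$ of a sample in either group is at least $\rho$ from all zeros. By (8),
$$\|\hat\phi-\phi\|_1\lesssim\varepsilon/\rho^2+\rho,$$
so this error is less than $1/2$. A feasible $w$ would thus strictly separate the exact vectors $\phi$. This is impossible when the owners agree.

Suppose instead that the owners are $a\ne b$. Proposition 1 and (4) give $|F_a^I/F_b^I|\gtrsim\rho^2/\varepsilon$ on the first group, and the same bound for the reciprocal on the second. Hence $S_a^I-S_b^I$ is at least $2$ on the first group and at most $-2$ on the second. This function equals $\langle w,\phi\rangle$ for some $w\in\{0,\pm1\}^d$, and that $w$ is feasible. ∎

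We now know $r$ and have an estimate of each $F_a$. We choose the real representatives of the true zeros close to those of their estimates.

### 3.4. Recovery of the weights

Let $\mathcal P$ consist of the samples with an observed coordinate within $\rho/2$ of an estimated zero. It contains all the groups. By Proposition 1(i), each $x\in\mathcal P$ lies on $\mathcal X$, and the coordinate $j$ in question is unique. Let $V$ be the matrix with rows
$$v(x)=\big(F_b(x)/M_j(x)\big)_{b\le r},\qquad x\in\mathcal P.$$
Its entries are bounded by $4^K$, and $Vp=0$.

**Step 3.** Compute an estimate $\hat V$ from the observed samples and estimated zeros. Let $\hat p$ be a unit vector minimizing $\|\hat V\hat p\|_2$.

A sample at which one term leads by a very large factor says little about the weights. We need samples at which a second term remains visible. The following result supplies them, with $B=8C_1+2$.

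**Proposition 3:** *Outside an additional event of probability at most $1/(4Q)$, we have $\|V\lambda\|_2\ge\rho^B\|\lambda\|_2$ for all $\lambda\perp p$.*

*Proof.* Fix a unit vector $\lambda\perp p$, and put $\kappa_b=\lambda_b/p_b$. Since $\|\lambda-\kappa_1p\|_2\ge1$, the numbers $\kappa_b$ have range at least $r^{-1/2}$. So the terms split into nonempty classes $U,U'$ with $|\kappa_a-\kappa_b|\ge r^{-3/2}$ whenever $a$ and $b$ are in different classes.

Choose a typical set $J\subset-1$ of size $\lceil9A^2\log Q\rceil$. Put $I=[n]\setminus(J\cup\{1\})$, which is typical for large $C_0$. We use $I$ to produce a near tie between the classes, $J$ to produce a controlled lead, and the first coordinate to reach the surface.

*A near tie.* Let
$$W=\max_{a\in U}S_a^I-\max_{b\in U'}S_b^I.$$
By Lemma 1, both $\{W>0\}$ and $\{W<0\}$ have measure $\gtrsim1$. The Efron–Stein inequality [13] bounds the variance of an indicator by half the sum, over coordinates, of the probability that resampling that coordinate changes it. Hence resampling some coordinate $k\in I$ changes $\mathbf 1_{W>0}$ with probability $\gtrsim1$.

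Discard the cases where the old or new value of $x_k$ is within $Q^{-C'}$ of a zero. For large $C'$, this costs at most half of that probability. In the remaining cases, (4) shows that $W$ changes by at most $C\log Q$. Thus $|W|\le C\log Q$ on a set of measure $\gtrsim1$. By the pigeonhole principle, there are fixed $a,b$ in different classes such that
$$|F_a^I|=\max_z|F_z^I|\lesssim|F_b^I|$$
on a set $\Omega_I$ of measure $\gtrsim1$.

*A controlled lead.* Let $\Omega_J$ be the set given by Lemma 1 for $a$ and $J$. Here $3A\log Q\le\ell\le4A\log Q$. The product $\Omega_I\times\Omega_J$ has measure $\gtrsim1$. On it, $a$ leads by $\rho^{-3}$ on $-1$, while
$$|F_b^{-1}|\gtrsim\rho^{8C_1}M_1.\tag{9}$$
As before, the superscript $-1$ means that the first coordinate is omitted.

*A point on the surface.* Fix a zero $t$ of $f_{a1}$. By Lemma 3(a), each point of $\Omega_I\times\Omega_J$ extends to some $x\in\mathcal X$ with $|x_1-t|\lesssim\rho^3$. Put $\lambda'_z=(\kappa_z-\kappa_a)p_z$ and
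$$G=\sum_z\lambda_zF_z-\kappa_a\psi=\sum_{z\ne a}\lambda'_zF_z,\qquad H=\max_{z\ne a}|\lambda'_zF_z^{-1}|.$$

We have $|f_{z1}(t)|\gtrsim1$ for $z\ne a$. Lemma 2 therefore gives $|G(t,x_{-1})|\gtrsim\rho H$ on at least half of $\Omega_I\times\Omega_J$. Replacing $t$ by $x_1$ changes $G$ by $\lesssim\rho^3H$. Since $|\lambda'_b|\gtrsim1$, (9) yields
$$\Big|\sum_z\lambda_zF_z(x)\Big|=|G(x)|\ge2\rho^BM_1(x).$$
By Lemma 3(b), a sample satisfies this inequality and $|x_1-t|\le\rho/4$ with probability at least $Q^{-C}$. Such a sample belongs to $\mathcal P$, with $j=1$.

*Uniformity in $\lambda$.* The unit sphere of $p^\perp$ has a $\rho^{B+1}$-net of size at most $(3\rho^{-B-1})^r$. For large $C_0$, this is at most $e^{nr}\le e^{Q^2}$. The probability that some net point has no such sample is at most $\exp(Q^2-NQ^{-C})$, which is below $1/(4Q)$ for large $C_2$. Since $\|v(x)\|_2\le4^K\sqrt r$, the bound $2\rho^B$ on the net gives the bound $\rho^B$ on the sphere. ∎

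Each entry of $V$ is the product of $f_{bj}(x_j)$ and $F_b^{-j}/M_j$. The first factor is computed with absolute error $\lesssim\varepsilon/\rho$, and the second with relative error $\lesssim\varepsilon/\rho^2$. Thus
$$\|V\hat p\|_2\le2\|\hat V-V\|\lesssim\varepsilon/\rho^2.$$
By Proposition 3, we can rescale $\psi$ so that $\langle p,\hat p\rangle=1$, and then

$$\|\hat p-p\|_2\lesssim\varepsilon\rho^{-B-2},\qquad1\le\|p\|_2\le2.\tag{10}$$

### 3.5. Refinement from exact or noisy samples

Let $\theta$ list the zeros and weights of a candidate $\psi_\theta$, with the weights restricted to the affine space $\hat p+\hat p^\perp$. Let $\theta_*$ be the true value and $\theta_0$ the estimate obtained above. Define the residual vector
$$\mathcal R(\theta)=\big(\psi_\theta(\tilde x)/\hat M_x\big)_{x\in\mathcal P}.$$
Here $\hat M_x$ is the estimate of $M_j(x)$ from Step 3. It is held fixed, and is correct to within a factor of two.

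**Step 4.** Iterate
$$\theta_{k+1}=\theta_k-\mathcal J_0^{\dagger}\mathcal R(\theta_k),$$
where $\mathcal J_0$ is the Jacobian of $\mathcal R$ at $\theta_0$ and $\dagger$ denotes the pseudo-inverse.

*Proof of Theorem 1.* We work on the events of Propositions 1–3. For $x\in\mathcal P$, every sine factor in $F_b^{-j}(x)$ has modulus at least $4\rho$. So, within distance $\rho^2$ of $(\theta_*,x)$, the first and second derivatives of $\psi_\theta(x)/\hat M_x$ in $(\theta,x)$ are $\lesssim\rho^{-1}$ and $\lesssim\rho^{-2}$, respectively.

Let $\mathcal J$ be the Jacobian at $\theta_*$ and the unperturbed samples. Let $\xi=(\xi_t,\xi_p)$ be a tangent vector. For each zero, take a sample in its group. By Proposition 1(ii), the corresponding row of $\mathcal J$ has an entry of modulus $\gtrsim1$ at that zero. All its other entries are $\lesssim\varepsilon/\rho^2$: those from the owner contain the nearly vanishing sine, and those from other terms are small because the owner leads. Hence
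$$\|\xi_t\|\lesssim\|\mathcal J\xi\|+\varepsilon\rho^{-2}\|\xi\|.$$

By (10), $\xi_p$ is nearly orthogonal to $p$. Proposition 3 therefore gives
$$\rho^B\|\xi_p\|\lesssim\|V\xi_p\|\lesssim\|\mathcal J\xi\|+\rho^{-1}\|\xi_t\|.$$
Combining these inequalities and absorbing the term $\varepsilon\rho^{-B-3}\|\xi\|$, we obtain $\|\mathcal J\xi\|\gtrsim\rho^{B+1}\|\xi\|$.

Consider the ball of radius $\rho^{B+4}$ about $\theta_*$. It contains $\theta_0$, by (8) and (10). On this ball, the Jacobian of $\mathcal R$ differs from $\mathcal J$ by $\lesssim\rho^{B+2}$. Thus $\mathcal J_0$ has full column rank and $\|\mathcal J_0^\dagger\|\lesssim\rho^{-B-1}$. Also $\|\mathcal R(\theta_*)\|\lesssim\sigma/\rho$, since $\mathcal P\subset\mathcal X$. The identity
$$\theta_{k+1}-\theta_*=\mathcal J_0^\dagger\big[\mathcal J_0(\theta_k-\theta_*)-\mathcal R(\theta_k)+\mathcal R(\theta_*)\big]-\mathcal J_0^\dagger\mathcal R(\theta_*)$$
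now gives
$$\|\theta_{k+1}-\theta_*\|\le\tfrac12\|\theta_k-\theta_*\|+\sigma\rho^{-B-3}.$$
The iterates stay in the ball, and
$$\|\theta_k-\theta_*\|\le2^{-k}\rho^{B+4}+2\sigma\rho^{-B-3}.\tag{11}$$

It remains to bound the error in $\psi$. Take $J$ as in Lemma 2. A function $G$ of degree at most $K$ in each variable of $\mathbb T^J$ satisfies $\|G\|_\infty\le L^{|J|/2}\|G\|_2\lesssim\|G\|_2$. Apply this and (6) to $\psi$ with the other coordinates fixed, and then integrate over those coordinates. This gives $\|\psi\|_2\gtrsim\|F_a\|_2$ for every $a$.

Since $\|f_{aj}\|_2\ge1$, moving all zeros by at most $\delta$ changes $F_a$ by at most $((1+C\delta)^n-1)\|F_a\|_2$. Hence
$$\|\psi_{\theta_k}-\psi\|_2\lesssim\|\theta_k-\theta_*\|\,\|\psi\|_2.$$
Together with (11), this proves both error bounds.

All matrices and linear programs above have size polynomial in $Q$, and the entries of the linear programs have $O(\log Q)$ bits. The minimizer in Step 3 is needed only to inverse-polynomial accuracy. This gives the operation count. ∎

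## 4. LEARNING FUNCTIONS ON SURFACES

The unlabeled samples reveal the hidden layer $F_1,\dots,F_r$. We can then apply the interpolation argument of [1] to these $r$ features. This covers the functions that share their hidden layer with the surface. Put $\Phi=(F_1,\dots,F_r)^T$.

**Proposition 4:** *On the event of Theorem 1, there are $r-1$ samples $x^1,\dots,x^{r-1}$ on $\mathcal X$ for which the matrix $\mathbf K_{lm}=\Phi(x^l)^T\Phi(x^m)$ is invertible. For any such samples, every $f=q^T\Phi$ satisfies*
$$f(x)=\sum_{l,m}f(x^l)\,(\mathbf K^{-1})_{lm}\,\Phi(x^m)^T\Phi(x),\qquad x\in\mathcal X.$$

*Proof.* By Proposition 3, $V$ has rank $r-1$. So $r-1$ of the vectors $\Phi(x)$, $x\in\mathcal P$, form a basis of $p^\perp$. For every $x\in\mathcal X$, the vector $\Phi(x)$ lies in $p^\perp$. Expand it in this basis and multiply by $q^T$. ∎

## 5. RESULTS FOR SPECIFIC MODELS

### 5.1. Dirichlet networks and perturbed surfaces

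To verify (A2), it suffices to find functions $w_a$ with

$$\langle w_a,S_a-S_b\rangle\ge\sqrt{\gamma n}\,\|w_a\|_2>0\qquad\text{for all }b\ne a.\tag{12}$$

**Proposition 5:** *(a) If the anchors of (3) satisfy $\sum_j|y_{aj}-y_{bj}|^2\ge\alpha n$ for all $a\ne b$, then (A2) holds with $\gamma=4\alpha^2$. The spacing in (A1) holds if $Q\ge L$ and every $y_{aj}-y_{bj}$, $a\neq b$, is at least $1/Q$ from the multiples of $1/L$.*

*(b) Start from any function (2), and perturb each zero independently and uniformly in $[-\omega,\omega]$, where $0<\omega\le1/2$. Alternatively, start from any network (3) and perturb each anchor coordinate in this way. Let $Q\ge L$. There are $\gamma,c>0$, depending only on $K$ and $\omega$, such that (A2) and the spacing in (A1) hold with probability at least*
$$1-r^2e^{-cn}-\frac{2K^2r^2n}{\omega Q}.$$

*Proof.* (a) The function $\log|D|$ has norm at most $2$, and its first harmonic is $\cos2\pi t$. Therefore
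$$\|S_a-S_b\|_2^2\ge\tfrac12\sum_j|e^{2\pi iy_{aj}}-e^{2\pi iy_{bj}}|^2\ge8\alpha n.$$
The $S_a$ have equal norms, which are at most $2\sqrt n$. Hence $\langle S_a,S_a-S_b\rangle\ge4\alpha n$, and (12) holds with $w_a=S_a$. The spacing claim follows from the formula for the zeros.

(b) Take $w_a=S_a-\mathbb ES_a$, where the expectation is over the perturbation. Independence and the first harmonic give
$$\mathbb E\langle w_a,S_a-S_b\rangle=\mathbb E\|w_a\|_2^2\ge\frac n2\Big(1-\frac{\sin^22\pi\omega}{(2\pi\omega)^2}\Big).$$
The inner product is a sum of $n$ independent bounded variables, and $\|w_a\|_2\le4K\sqrt n$. Hoeffding's inequality gives (12) for all pairs, except with probability $r^2e^{-cn}$. Finally, there are at most $2K^2r^2n$ pairs of zeros in a common coordinate. Each pair is closer than $1/Q$ with probability at most $1/(\omega Q)$. ∎

For example, fix $K$ and $\omega$, and take any Dirichlet network with $1/(nr)\le|p_a|\le1$. Perturb its anchors as in (b), and put $Q=(nr)^4$. Suppose that $2\le r\le e^{c'n}$ for a small constant $c'$. Then, with probability $1-O(1/n)$, Theorem 1 recovers the perturbed network from $(nr)^{O(1)}$ uniform samples of its zero set.

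### 5.2. Hardness with a small margin

In the learning with errors (LWE) problem [14] with a sign secret, we must find $s\in\{\pm1\}^{n-1}$ from pairs $(z,\ z\cdot s+e\bmod q)$. The vectors $z$ are uniform in $\mathbb Z_q^{n-1}$, and we take the errors to satisfy $|e|\le n$. This problem is believed to be hard for polynomially large $q$; see [15] for reductions from standard LWE. Its connection with periodic neurons appears in [16]. We combine that idea with a short product expansion of a cosine, of the kind studied in [17].

**Proposition 6:** *Let $K=1$, $Q=2n$ and $\gamma=n^{-4}$. Suppose that, for some constant $C$, a polynomial-time algorithm does the following for every $\psi$ satisfying (A1) and (A2). Given samples with $\mu=\nu$ and $\sigma=n^{-C}$, it finds the zeros of each term to within $1/(8n)$, with probability at least $2/3$. Then the above LWE problem can be solved in polynomial time for every polynomial modulus $q\ge2n^{C+1}$.*

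*Proof.* Let $n\ge3$ and $k=(s,1)$. Expanding the cosines into exponentials and summing over $a$ gives
$$\psi(x):=\sum_{a=0}^{n-1}(-1)^a\prod_{j=1}^n2\cos\Big(2\pi k_jx_j+\frac{\pi a}n\Big)=2n\cos(2\pi k\cdot x).$$
This has the form (2). In each coordinate, the zeros are the $2n$ points of $\frac14+\frac1{2n}\mathbb Z$, so (A1) holds. The $S_a$ have equal norms, which are at most $\sqrt n$. Their second harmonics give $\|S_a-S_b\|_2^2\ge8/n$. Thus (12) holds with $w_a=S_a$.

Given an LWE pair $(z,b)$, draw $u$ uniformly from $[0,1)^{n-1}$ and $\beta$ uniformly from $\{\pm1/4\}$. Put $x'=(z+u)/q$. The point $(x',\beta-s\cdot x')$ is uniform on $\mathcal X$. The computable point $(x',\beta-b/q)$ is within $2n/q\le\sigma$ of it.

Run the algorithm on these points, and round its output to the grid of zeros. The zeros of term $a$ in coordinate $j$ are $k_j(\frac14-\frac a{2n})$ modulo $\frac12$. Coordinates $j$ and $n$ therefore have the same zeros in every term exactly when $s_j=1$. This determines $s$. ∎

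## 6. CONCLUSION

A bandlimited surface given by separated product terms with real, well-spaced zeros can be recovered from its points in polynomial time, although its feature space has exponential dimension. This applies to Dirichlet networks with separated anchors in general position and comparable weights. If LWE is hard, the fixed margin cannot be replaced by an inverse-polynomial one for noisy samples.

Our exponents depend on $K$ and $\gamma$ and are not optimized, so the sample size is far above the number of parameters. The proof does not cover factors with non-real zeros, or terms that share zeros. These cases remain open.
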